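\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\BigS}{\operatorname{S}}
\newcommand{\dirac}{\delta_{\{0\}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tv}[1]{\lVert #1\rVert_{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Deconvolution of distribution functions\\ without the Wiener--Pitt phenomenon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distribution function of a random variable that is observed with an independent additive error can be approximated by a Neumann sum of convolution powers. We ask whether the characteristic functions determine the geometric rate of this approximation. In total variation they do not, by the Wiener--Pitt phenomenon. We show that they do in the supremum norm, for every target and every error. More precisely, the formula $\lim_m \norm{F_{\nu^{*m}}}^{1/m}=\sup|\Phi_\nu|$ holds in $p$-variation for all complex measures $\nu$ on the line if and only if $p\geq 2$. The reason is that every $C^s$-function, $s>2$, of a Fourier--Stieltjes transform has a bounded distribution function of finite quadratic variation, although it need not belong to a measure. The proof averages random Riesz products. As consequences, we obtain Wiener's lemma for arbitrary measures, with a polynomial bound for the distribution function of the inverse, and a bounded unbiased deconvolution estimator whenever the characteristic function of the error stays away from zero. It also follows that $C^s$-functions of absolutely convergent Fourier series have uniformly convergent Fourier series.
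\end{abstract}

\section{Introduction}

Suppose that a random variable $X$ can be observed only through $Y=X+\varepsilon$, where the error $\varepsilon$ is independent of $X$ and has a known law $\mu_\varepsilon$. The task of \emph{deconvolution} is to recover the distribution function (d.f.) $F_X$ from the law $\mu_Y=\mu_X*\mu_\varepsilon$. Kaiser \cite{Kaiser1} treats this task within the domain of d.fs. He chooses a finite complex measure $\eta$, puts $\pi_\eta:=\dirac-\eta*\mu_\varepsilon$, and approximates $F_X$ by the \emph{deconvolution function}
\begin{align}\label{DecFct}
\mathfrak F\{\eta\}(\xi,m):=\sum_{\ell=0}^m(\eta*\mu_Y*\pi_\eta^{*\ell})((-\infty,\xi])\hspace{1cm}((\xi,m)\in\R\times\N_0).
\end{align}
The underlying iteration goes back to van Cittert \cite{vanCittert}. The sum telescopes, and the approximation error is
\begin{align}\label{Error}
\Delta_m:=F_X-\mathfrak F\{\eta\}(\cdot,m)=F_{\mu_X*\pi_\eta^{*(m+1)}}.
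\end{align}
In terms of characteristic functions (c.fs.), its Fourier--Stieltjes transform equals $\Phi_X(1-\Phi_\eta\Phi_\varepsilon)^{m+1}$. The supremum of this transform therefore has the geometric rate
\begin{align}\label{Rho}
\rho:=\sup\{|1-\Phi_\eta(t)\Phi_\varepsilon(t)| : t\in\R,\ \Phi_X(t)\neq0\}.
\end{align}
Does $\Delta_m$ itself have the rate $\rho$? In \cite[\S6]{Kaiser1}, an example with Poisson errors, in which $\Delta_m\to0$ pointwise while the transform diverges, is taken to suggest that the two kinds of convergence are unrelated. Convergence in the sense of tempered distributions was studied in \cite{Laszlo}, and convergence of the d.fs.\ after a symmetrization of the error in \cite{Kaiser2}. The criterion for geometric convergence in \cite[\S5]{Kaiser1} is $\tv{\pi_\eta}<1$.

There is a classical reason to doubt that $\rho$ is the right number. For a measure $\nu$ without a singular continuous part, one has $\lim_m\tv{\nu^{*m}}^{1/m}=\norm{\Phi_\nu}_\infty$, but for general $\nu$ the limit can be larger. Likewise, a measure whose transform stays away from zero need not be invertible. This is the \emph{Wiener--Pitt phenomenon} \cite{WienerPitt}; see also \cite[Ch.~5]{RudinBook}. Its quantitative form concerns measures with $\tv{\mu}\leq1$ and $|\Phi_\mu|\geq\alpha$. Nikolski \cite{Nikolski} showed that for $\alpha\leq\frac12$ there is no bound on the inverse in terms of $\alpha$, even for measures on $\Z$, and Ohrysko \cite{Ohrysko} recently proved that there is one for each $\alpha>\frac12$. Closely related is the theorem that only analytic functions preserve the absolute convergence of Fourier series \cite{HKKR}. Rudin \cite{RudinStrong} showed that it does not help to ask merely for coefficients in $\ell^p$, with $p<2$.

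The usual way to bound a d.f.\ by its transform is Esseen's smoothing inequality. For instance, for the convolution powers of a probability measure on the circle, Cram\'er's condition gives geometric convergence of the d.fs.\ (see \cite{Schatte,BerkesBorda}). Smoothing, however, needs positivity or a modulus of continuity. The measures $\pi_\eta^{*m}$ are signed, their total variation may grow exponentially, and their mass may be spread over arbitrarily many scales.

The present article shows that, nevertheless,
\begin{align}\label{Main}
\lim_{m\to\infty}\ \sup_{\xi\in\R}|\mathfrak F\{\eta\}(\xi,m)-F_X(\xi)|^{1/m}=\rho,
\end{align}
without any assumption on $X$, $\varepsilon$ or $\eta$. The same holds in $p$-variation for every $p\geq2$ (Theorem \ref{ThmRate}), and it fails for every $p<2$ (Theorem \ref{ThmSharp}). Thus, on the way from the total variation to the supremum norm, the Wiener--Pitt phenomenon ends exactly at $p=2$. The threshold $\alpha=\frac12$ disappears as well. For every $\alpha>0$, the reciprocal $1/\Phi_\mu$ has a d.f.\ of quadratic variation at most $C\alpha^{-3}\log(2/\alpha)$ (Theorem \ref{ThmInverse}). For errors with $|\Phi_\varepsilon|\geq\alpha$, this yields an unbiased estimator of $F_X$ that is root-$n$ consistent uniformly over all targets. By comparison, the estimators for arbitrary targets in \cite{Mynbaev} allow more general errors, but they involve tuning parameters and are only asymptotically unbiased. All our upper bounds come from one theorem on smooth functions of Fourier--Stieltjes transforms (Theorem \ref{ThmComp}). We are not aware of an earlier version of it, even for measures on $\Z$.

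Our proof combines two known devices. The first is the Poisson estimator of an exponential from Monte Carlo integration \cite{Wagner,Beskos}. It represents $e^{if}$, for a real transform $f$ of norm $M$, as an average of products with about $M^2$ factors. These are Riesz products with imaginary coefficients, which are bounded, as in Salem and Zygmund \cite{SalemZygmund}. Randomized Hamiltonian simulation uses a similar quadratic number of factors \cite{Wan}. The second device is a lemma of Goemans (see \cite{Radzik}), by which the signed sums of $N$ real numbers occupy only $O(N\log N)$ dyadic scales. After fixing the notation in \S\ref{SecNot}, we treat discrete measures with few generators and then arbitrary measures in \S\ref{SecComp}. The rate of the deconvolution function is determined in \S\ref{SecRate}, and \S\ref{SecInv} deals with inversion and estimation. Two auxiliary lemmas are proved in the appendices.

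\section{Notation and preliminaries}\label{SecNot}

We write $\M$ for the convolution algebra of finite complex Borel measures on $\R$, with the total variation norm $\tv{\cdot}$ and the unit $\dirac$. For $\mu\in\M$, let
\begin{align*}
F_\mu(\xi):=\mu((-\infty,\xi]),\qquad \Phi_\mu(t):=\int e^{itx}\mu(dx),\qquad \BigS_\mu\{Q\}(\xi):=\int Q(\xi-x)\mu(dx),
\end{align*}
and $\check\mu(A):=\mu(-A)$. The letter $C$ denotes absolute constants, which may change from line to line, and $C_s$ depends on $s$ only. Throughout,
\begin{align*}
\omega(x):=(1+x)^2\log(2+x)\hspace{1cm}(x\geq0).
\end{align*}

For $1\leq p<\infty$, the \emph{$p$-variation} of $Q:\R\to\C$ is
\begin{align*}
\norm{Q}_{(p)}:=\sup\Big\{\Big(\sum_{l=1}^L|Q(\xi_l)-Q(\xi_{l-1})|^p\Big)^{1/p}: L\in\N,\ \xi_0<\dots<\xi_L\Big\}.
\end{align*}
For $p=2$ we speak of the \emph{quadratic variation}, and we put $\norm{Q}_{(\infty)}:=\norm{Q}_\infty:=\sup|Q|$. If $Q(-\infty)=0$, then $\norm{Q}_{(p)}$ is non-increasing in $p\in[1,\infty]$. Moreover, $\norm{F_\mu}_{(1)}=\tv{\mu}$. For bounded measurable $Q$, Minkowski's inequality gives
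\begin{align}\label{Young}
\norm{\BigS_\mu\{Q\}}_{(p)}\leq\tv{\mu}\norm{Q}_{(p)}\hspace{1cm}(1\leq p\leq\infty).
\end{align}

We call $G$ a \emph{generalized d.f.\ with transform $\Psi$} if there are $\lambda_k\in\M$ such that $F_{\lambda_k}\to G$ and $\Phi_{\lambda_k}\to\Psi$, both uniformly on $\R$. Such a function is bounded and right-continuous, with $G(-\infty)=0$. For $\mu\in\M$, the function $\BigS_\mu\{G\}$ is then a generalized d.f.\ with transform $\Phi_\mu\Psi$. The transform determines $G$ at every point. Indeed, if $\Psi=0$ and $h$ is smooth with compact support, then $\int Gh'\,dx=-\lim_k\int h\,d\lambda_k=0$, by Fourier inversion for $h$. Hence $G$ is almost everywhere constant, and thus identically zero.

Finally, we identify $\C$ with $\R^2$, with the scalar product $\ip{w}{z}:=\Re(\overline wz)$. For $2<s\leq3$, the space $\mathcal C^s$ consists of all $\varphi:\R^2\to\C$ whose partial derivatives up to order two are bounded and whose second derivatives are H\"older continuous of order $s-2$. It carries its usual norm, and no analyticity is assumed. We fix a smooth function $\chi:\R^2\to[0,1]$ with $\chi(z)=1$ for $|z|\leq1$ and $\chi(z)=0$ for $|z|\geq2$.

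\section{Distribution functions of composite transforms}\label{SecComp}

In general, $\norm{F_\lambda}_\infty$ cannot be bounded by a multiple of $\norm{\Phi_\lambda}_\infty$, since each dyadic scale may contribute this amount. We first consider measures for which few scales matter. Afterwards, we represent a smooth function of an arbitrary transform through averages of such measures.

\subsection{A discrete measure with few generators}

For $N\in\N_0$ and $x_1,\dots,x_N\in\R$, define
\begin{align*}
\Gamma(x_1,\dots,x_N):=\Big\{\sum_{j=1}^Ne_jx_j: e_1,\dots,e_N\in\{-1,0,1\}\Big\}.
\end{align*}
This set may have $3^N$ elements, but the following bound is almost linear in $N$.

\begin{lemma}\label{LemDiscrete}
If $\lambda\in\M$ is concentrated on $\Gamma:=\Gamma(x_1,\dots,x_N)$, then
\begin{align*}
\norm{F_\lambda}_{(2)}\leq C(N+1)\log(N+2)\norm{\Phi_\lambda}_\infty.
\end{align*}
\end{lemma}

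\begin{proof}
Fix a smooth function $\psi$, supported in $[\frac12,2]$, with $\sum_{j\in\Z}\psi(2^{-j}y)=1$ for $y>0$. The functions
\begin{align*}
h_j(\xi):=\int\psi(2^{-j}(y-\xi))\lambda(dy)\hspace{1cm}(j\in\Z)
\end{align*}
are smooth and compactly supported. By Plancherel's theorem, $\norm{h_j}_2\leq2^{j/2}\norm{\psi}_2\norm{\Phi_\lambda}_\infty$ and $\norm{h_j'}_2\leq2^{-j/2}\norm{\psi'}_2\norm{\Phi_\lambda}_\infty$. For real $u,v$, one has $|u-v|^2\leq2\big|u|u|-v|v|\big|$. Applied to the real and imaginary parts of $h_j$, this gives $|h_j(b)-h_j(a)|^2\leq4\int_a^b|h_j||h_j'|\,dx$ for $a<b$. Consequently,
\begin{align}\label{OneScale}
\norm{h_j}_{(2)}\leq2\big(\norm{h_j}_2\norm{h_j'}_2\big)^{1/2}\leq C\norm{\Phi_\lambda}_\infty\hspace{1cm}(j\in\Z).
\end{align}
Let $\mathcal J$ be the set of $j\in\Z$ for which $\Gamma-\Gamma$ meets $[2^{j-1},2^{j+1}]$. If $\xi\in\Gamma$ and $j\notin\mathcal J$, then $h_j(\xi)=0$. Therefore,
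\begin{align*}
F_\lambda(\xi)=\lambda(\R)-\lambda((\xi,\infty))=\Phi_\lambda(0)-\sum_{j\in\mathcal J}h_j(\xi)\hspace{1cm}(\xi\in\Gamma).
\end{align*}
For $\xi\in\R$, put $g(\xi):=\sup\{y\in\Gamma:y\leq\xi\}$, with $\sup\emptyset:=-\infty$ and $h_j(-\infty):=0$. Then, on all of $\R$,
\begin{align*}
F_\lambda=\Phi_\lambda(0)\mathbf 1_{[\min\Gamma,\infty)}-\sum_{j\in\mathcal J}h_j\circ g.
\end{align*}
Composition with the monotone map $g$ does not increase the quadratic variation. The claim now follows from (\ref{OneScale}) and the bound for $|\mathcal J|$ in Lemma \ref{LemScales}.
\end{proof}

\subsection{An arbitrary measure}

The next lemma is the main step. The total variation of the measure $\lambda$ in it can be exponentially large in $R\tv{\nu}$, whereas its quadratic variation is only polynomially large.

\begin{lemma}[band-limited functions]\label{LemBand}
Let $\varphi(z)=\int_{|w|\leq R}a(w)e^{i\ip wz}dw$, with $R>0$ and $a\in L^1(\R^2)$. For every $\nu\in\M$, there exists $\lambda\in\M$ with $\Phi_\lambda=\varphi\circ\Phi_\nu$ and
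\begin{align*}
\norm{F_\lambda}_{(2)}\leq C\,\omega(R\tv{\nu})\norm{\varphi}_\infty.
\end{align*}
If $\nu$ is concentrated on $\Z$, so is $\lambda$.
\end{lemma}

\begin{proof}
The case $\nu=0$ is trivial. After rescaling $\nu$ and $\varphi$, and enlarging $R$ if necessary, we may assume that $\tv{\nu}=1$ and $R\geq1$. Write $\nu=u|\nu|$, with $|u|=1$. Let $Z_1,Z_2,\dots$ be independent with law $|\nu|$, and put $V_j(t):=u(Z_j)e^{itZ_j}$. Then $|V_j(t)|=1$ and $\E V_j(t)=\Phi_\nu(t)$. Let $N$ be an independent Poisson variable with mean $K:=R^2$, and consider the random Riesz product
\begin{align*}
P(w,t):=\prod_{j=1}^N\Big(1+\frac iK\ip{w}{V_j(t)}\Big)\hspace{1cm}(w\in\R^2,\ t\in\R).
\end{align*}
From $\E z^N=e^{K(z-1)}$, we obtain
\begin{align}\label{Poisson}
\E P(w,t)=e^{i\ip{w}{\Phi_\nu(t)}}.
\end{align}
As a function of $t$, the $j$-th factor is the transform of a measure on $\{0,Z_j,-Z_j\}$ of norm at most $1+|w|/K$. Hence there is a random measure $\Lambda$, concentrated on $\Gamma(Z_1,\dots,Z_N)$, with
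\begin{align*}
\Phi_\Lambda(t)=\int_{|w|\leq R}a(w)P(w,t)dw,\qquad\tv{\Lambda}\leq\norm{a}_1(1+R/K)^N.
\end{align*}
The last bound has the finite mean $\norm{a}_1e^R$. Thus $\lambda(A):=\E\Lambda(A)$ defines an element of $\M$, and $\Phi_\lambda=\varphi\circ\Phi_\nu$, by (\ref{Poisson}) and Fubini's theorem. The assertion about $\Z$ is clear from the construction.

We claim that, for every realization,
\begin{align}\label{RieszBound}
\norm{\Phi_\Lambda}_\infty\leq Ce^{9N/K}\norm{\varphi}_\infty.
\end{align}
Fix $t$ and put $W:=K^{-1}\sum_{j=1}^NV_j(t)$. Then $P(w,t)=e^{i\ip wW}\Omega(w/R)$, where
\begin{align*}
\Omega(v):=\prod_{j=1}^N(1+\zeta_j(v))e^{-\zeta_j(v)},\qquad\zeta_j(v):=\frac iR\big(v_1\Re V_j(t)+v_2\Im V_j(t)\big).
\end{align*}
The function $\Omega$ is entire in $v=(v_1,v_2)\in\C^2$. Since $|1+\zeta|^2=1+2\Re\zeta+|\zeta|^2\leq e^{2\Re\zeta+|\zeta|^2}$ and $|\zeta_j(v)|\leq|v|/R$, it satisfies
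\begin{align*}
|\Omega(v)|\leq\exp\Big(\frac{N|v|^2}{2K}\Big)\hspace{1cm}(v\in\C^2).
\end{align*}
By Cauchy's estimates on unit polydiscs, the derivatives of $\Omega$ up to order two are at most $2e^{9N/K}$ in modulus at all real $v$ with $|v|\leq2$. On $\R^2$, write $\chi(v)\Omega(v)=\int b(y)e^{i\ip vy}dy$. The Cauchy--Schwarz inequality and Plancherel's theorem yield
\begin{align*}
\norm{b}_1\leq C\norm{(1+|y|^2)b}_2\leq Ce^{9N/K}.
\end{align*}
Because $\chi(w/R)=1$ for $|w|\leq R$, we have $\Phi_\Lambda(t)=\int b(y)\varphi(W+y/R)dy$, and (\ref{RieszBound}) follows.

Finally, $F_\lambda(\xi)=\E F_\Lambda(\xi)$. We apply Minkowski's inequality to each fixed partition, and then Lemma \ref{LemDiscrete} and (\ref{RieszBound}), to get
\begin{align*}
\norm{F_\lambda}_{(2)}\leq C\norm{\varphi}_\infty\,\E\big[(N+1)\log(N+2)e^{9N/K}\big].
\end{align*}
As $K\geq1$, we have $N+1\leq Ke^{N/K}$ and $\log(N+2)\leq\log(2K)+N/K\leq2\log(2K)e^{N/K}$. In addition, $\E e^{11N/K}=\exp(K(e^{11/K}-1))\leq\exp(e^{11}-1)$. The expectation is therefore at most $CK\log(2K)\leq C\omega(R)$.
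\end{proof}

A dyadic decomposition of $\varphi$ removes the restriction to band-limited functions.

\begin{theorem}[smooth composition]\label{ThmComp}
Let $2<s\leq3$, $\varphi\in\mathcal C^s$ and $\nu\in\M$. Then there exists a generalized d.f.\ $G$ with transform $\varphi\circ\Phi_\nu$, and
\begin{align*}
\norm{G}_\infty\leq\norm{G}_{(2)}\leq C_s\,\omega(\tv{\nu})\norm{\varphi}_{\mathcal C^s}.
\end{align*}
\end{theorem}

In view of \cite{HKKR}, the function $G$ need not be of bounded variation, even if $\varphi$ is infinitely differentiable and $\nu$ is concentrated on $\Z$.

\begin{proof}[Proof of Theorem \ref{ThmComp}]
Multiplication of $\varphi$ by $\chi(\cdot/(1+\tv{\nu}))$ does not alter $\varphi\circ\Phi_\nu$ and increases the norm at most by a constant factor. We may thus assume that $\varphi$ has compact support. Let $\kappa$ be the Schwartz function on $\R^2$ with Fourier transform $\chi$, and let $\kappa_k:=4^k\kappa(2^k\cdot)$. The integral of $\kappa$ is one and its higher moments vanish. Hence Taylor's formula gives $\norm{\varphi-\varphi*\kappa_k}_\infty\leq C_s2^{-ks}\norm{\varphi}_{\mathcal C^s}$. Put $\varphi_0:=\varphi*\kappa_0$ and $\varphi_k:=\varphi*(\kappa_k-\kappa_{k-1})$ for $k\in\N$. Then $\varphi=\sum_k\varphi_k$ uniformly, $\norm{\varphi_k}_\infty\leq C_s2^{-ks}\norm{\varphi}_{\mathcal C^s}$, and Lemma \ref{LemBand} applies to $\varphi_k$ with $R=2^{k+1}$. Since $\omega(2^{k+1}x)\leq4^{k+1}(k+2)\omega(x)$, we obtain $\lambda_k\in\M$ with $\Phi_{\lambda_k}=\varphi_k\circ\Phi_\nu$ and
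\begin{align}\label{Pieces}
\norm{F_{\lambda_k}}_{(2)}\leq C_s(k+2)2^{-k(s-2)}\omega(\tv{\nu})\norm{\varphi}_{\mathcal C^s}.
\end{align}
These bounds are summable, so $G:=\sum_kF_{\lambda_k}$ has the asserted properties.
\end{proof}

For measures on $\Z$, the increments of a d.f.\ are partial sums of a Fourier series. This leads to a counterpart of the Wiener--L\'evy theorem for non-analytic functions.

\begin{corollary}[Fourier series]\label{CorFourier}
If $f$ is the sum of an absolutely convergent Fourier series and $\varphi\in\mathcal C^s$, with $2<s\leq3$, then the Fourier series of $\varphi\circ f$ converges uniformly.
\end{corollary}

\begin{proof}
For each $x$, we have $f(x+\cdot)=\Phi_{\nu_x}$, for a measure $\nu_x$ on $\Z$ whose norm does not depend on $x$. Take $\varphi_k$ from the last proof. By Lemma \ref{LemBand}, the Fourier series $\sum_nc_{k,n}e^{int}$ of $\varphi_k\circ f$ converges absolutely, and $\varphi_k\circ\Phi_{\nu_x}$ is the transform of the measure with masses $c_{k,n}e^{inx}$ at $n\in\Z$. Every partial sum of this series at $x$ is thus bounded by the right hand side of (\ref{Pieces}). That bound is independent of $x$ and summable in $k$. Hence the uniform convergence of each series passes to $\varphi\circ f=\sum_k\varphi_k\circ f$.
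\end{proof}

\section{The rate of the deconvolution function}\label{SecRate}

We return to the error $\Delta_m$ from (\ref{Error}) and the number $\rho$ from (\ref{Rho}). Since Theorem \ref{ThmComp} does not require analyticity, we may cut off the power $z^{m+1}$ just outside the disc $|z|\leq\rho$. This gives our main result.

\begin{theorem}[exact rate]\label{ThmRate}
Let the laws of $X$ and $\varepsilon$ and the measure $\eta\in\M$ be arbitrary. For every $r>0$ with $r\geq\rho$,
\begin{align}\label{Upper}
\norm{\Delta_m}_{(2)}\leq C\,\omega\Big(\frac{(m+1)\tv{\pi_\eta}}{r}\Big)\,r^{m+1}\hspace{1cm}(m\in\N_0).
\end{align}
Moreover,
\begin{align*}
\lim_{m\to\infty}\norm{\Delta_m}_{(p)}^{1/m}=\rho\hspace{1cm}(2\leq p\leq\infty).
\end{align*}
\end{theorem}

Accordingly, the deconvolution function converges uniformly and geometrically if $\rho<1$, including at the jumps of $F_X$, and its supremum grows geometrically if $\rho>1$. If $\rho=1$, the error is $O(m^2\log m)$ and does not decay geometrically.

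\begin{proof}[Proof of Theorem \ref{ThmRate}]
Put $k:=m+1$. Fix a smooth function $\vartheta$ on $\R$ that equals one on $(-\infty,0]$ and zero on $[1,\infty)$, and let
\begin{align*}
\varphi(z):=(z/k)^k\vartheta(|z|-k),\qquad\nu:=kr^{-1}\pi_\eta.
\end{align*}
On $|z|\leq k+1$, the function $(z/k)^k$ and all its derivatives are bounded by $e$. The second factor is constant on $|z|\leq1$, and its derivatives up to order three are bounded uniformly in $k$. Hence $\norm{\varphi}_{\mathcal C^3}\leq C$. Theorem \ref{ThmComp} provides a generalized d.f.\ $G$ with transform $\varphi\circ\Phi_\nu$ and $\norm{G}_{(2)}\leq C\omega(\tv{\nu})$. Wherever $\Phi_X\neq0$, we have $|\Phi_\nu|\leq k$. Therefore,
\begin{align*}
\Phi_X\Phi_{\pi_\eta}^k=r^k\,\Phi_X\cdot(\varphi\circ\Phi_\nu)
\end{align*}
on $\R$. Since transforms determine generalized d.fs., $\Delta_m=r^k\BigS_{\mu_X}\{G\}$, and (\ref{Upper}) follows from (\ref{Young}). In particular, $\limsup_m\norm{\Delta_m}_{(2)}^{1/m}\leq\rho$.

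For the lower bound, we may assume that $\rho>0$. Let $0<r<\rho$, and choose $t_0$ with $\Phi_X(t_0)\neq0$ and $|\Phi_{\pi_\eta}(t_0)|>r$. By Lemma \ref{LemLocal}, there are $\gamma,\sigma\in\M$ with $\Phi_\gamma(t_0)=1$, $\tv{\sigma}\leq r^{-1}$ and $\gamma*\sigma*\pi_\eta=\gamma$. Iteration gives $\gamma*\mu_X=\gamma*\sigma^{*k}*\mu_X*\pi_\eta^{*k}$, and this measure is not zero. By (\ref{Young}),
\begin{align*}
0<\norm{F_{\gamma*\mu_X}}_\infty\leq\tv{\gamma}\,r^{-k}\norm{\Delta_m}_\infty.
\end{align*}
Hence $\liminf_m\norm{\Delta_m}_\infty^{1/m}\geq r$. We let $r\uparrow\rho$ and use the monotonicity in $p$.
\end{proof}

The choice $X=\varepsilon=0$ and $\eta=\dirac-\nu$ turns the theorem into a statement on convolution powers.

\begin{corollary}[spectral radius formula]\label{CorRadius}
For every $\nu\in\M$ and $2\leq p\leq\infty$,
\begin{align*}
\lim_{m\to\infty}\norm{F_{\nu^{*m}}}_{(p)}^{1/m}=\norm{\Phi_\nu}_\infty.
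\end{align*}
\end{corollary}

The range of $p$ cannot be enlarged, and a single measure shows this for all $p<2$.

\begin{theorem}[failure for $p<2$]\label{ThmSharp}
There exist $0<\theta<1$ and a real measure $\nu\in\M$, with $|\Phi_\nu|=1$ on $\R$, such that
\begin{align*}
\norm{F_{\nu^{*m}}}_{(p)}\geq\tfrac14\,\theta^{-m(1/p-1/2)}\hspace{1cm}(m\in\N,\ 1\leq p<2).
\end{align*}
\end{theorem}

To translate this to deconvolution, take $X=0$, any error law that is invertible in $\M$, and $\eta:=\mu_\varepsilon^{-1}*(\dirac-r\nu)$, with $\theta^{1/p-1/2}<r<1$. Then $\rho=r<1$, while $\norm{\Delta_m}_{(p)}$ grows geometrically. The construction below follows the classical use of exponentials of measures on independent sets; compare \cite{HKKR,RudinStrong} and \cite[Ch.~5 and 6]{RudinBook}.

\begin{proof}[Proof of Theorem \ref{ThmSharp}]
Let $\mathcal P$ be the compact metric space of probability measures on $[0,1]$, under weak convergence. For $\tau\in\mathcal P$, let $e_m(\tau):=\exp(m(\tau-\check\tau))$, the exponential being taken in $\M$. This is a real measure with the unimodular transform $\exp(2im\Im\Phi_\tau)$, and $e_m(\tau)=e_1(\tau)^{*m}$. We will take $\nu:=e_1(\tau)$, for a suitable $\tau$.

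Recall the expansion $e^{ix\sin y}=\sum_{q\in\Z}J_q(x)e^{iqy}$ in Bessel functions. We have $\sum_qJ_q(x)^2=1$ and $|J_{-q}|=|J_q|$, as well as $|J_0(x)|<1$ for real $x\neq0$. By continuity of $J_0$, it follows that
\begin{align*}
\theta:=\sup\{|J_q(x)|:q\in\Z,\ 2\leq x\leq4\}<1.
\end{align*}
Suppose that $\tau_k\in\mathcal P$ is uniform on $n:=2^k$ points $a_1,\dots,a_n$ that are linearly independent over $\mathbb Q$, and let $n\leq m<2n$. With $x:=2m/n$, the transform of $e_m(\tau_k)$ is $\prod_le^{ix\sin(ta_l)}$. Thus $e_m(\tau_k)$ has the masses $\prod_lJ_{q_l}(x)$ at the distinct points $\sum_lq_la_l$, for $q\in\Z^n$. Their squares sum to one, and their moduli are at most $\theta^n\leq\theta^{m/2}$. Select finitely many non-zero masses $c_1,\dots,c_L$ with $\sum_lc_l^2\geq\frac12$. Then
\begin{align}\label{Atoms}
\sum_{l=1}^L|c_l|^p\geq\tfrac12\,\theta^{-m(2-p)/2}\hspace{1cm}(1\leq p<2).
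\end{align}
Around the corresponding atoms, choose disjoint intervals $I_l$ of the form $(a,b]$, with endpoints outside the countable group generated by $a_1,\dots,a_n$. If the intervals are short enough, then
\begin{align}\label{Open}
|e_m(\tau)(I_l)|>\tfrac12|c_l|\hspace{1cm}(1\leq l\leq L)
\end{align}
holds for $\tau=\tau_k$. By the choice of the endpoints, each map $\tau\mapsto(\tau^{*j}*\check\tau^{*j'})(I_l)$ is continuous at $\tau_k$. The exponential series converges uniformly on $\mathcal P$, so $\tau\mapsto e_m(\tau)(I_l)$ is continuous there, too. Hence $\tau_k$ has a neighbourhood $\mathcal U_k$ on which the conditions (\ref{Open}) hold for all $2^k\leq m<2^{k+1}$.

We now start with $\tau_0:=\delta_{\{1/2\}}$ and choose open balls $\mathcal B_k$ around $\tau_k$, with $\overline{\mathcal B_k}\subseteq\mathcal U_k\cap\mathcal B_{k-1}$, where $\mathcal B_{-1}:=\mathcal P$. In each step, we obtain $\tau_{k+1}\in\mathcal B_k$ by replacing every atom of $\tau_k$ with two nearby points, such that all new points are linearly independent over $\mathbb Q$. By compactness, some $\tau$ belongs to all $\mathcal U_k$. For this $\tau$, (\ref{Atoms}) and (\ref{Open}) yield the assertion.
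\end{proof}

We close the section with two examples. The first shows that a polynomial factor in (\ref{Upper}) is unavoidable, and the second that the supremum in (\ref{Main}) must extend over the whole line.

\begin{example}[the polynomial factor]\label{ExFactor}
For $L\geq1$, let $\sigma_L(dx):=(2Lx)^{-1}\mathbf 1_{\{1\leq|x|\leq e^L\}}dx$. Then $\tv{\sigma_L}=1$, $F_{\sigma_L}(-\frac12)=-\frac12$ and
\begin{align*}
|\Phi_{\sigma_L}(t)|=\frac1L\Big|\int_1^{e^L}\frac{\sin(tx)}xdx\Big|\leq\frac CL\min\{|t|e^L,1,|t|^{-1}\}.
\end{align*}
For fixed $k\geq2$, Fourier inversion gives $\norm{F_{\sigma_L^{*k}}}_\infty\leq\int|\Phi_{\sigma_L}(t)|^k|t|^{-1}dt=O(L^{1-k})$. Hence $\nu_L:=\dirac+\sigma_L$ has norm two and satisfies $\norm{\Phi_{\nu_L}}_\infty\to1$ and $F_{\nu_L^{*m}}(-\frac12)\to-m/2$, as $L\to\infty$. So, even for $\tv{\pi_\eta}/r\leq2$ and in the supremum norm, the factor of order $m^2\log m$ in (\ref{Upper}) cannot be replaced by $o(m)$.
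\end{example}

\begin{example}[normal errors]
Let $X\sim\mathcal N(0,1)$, $\varepsilon\sim\mathcal N(c,\sigma^2)$, with $c\neq0$, and $\eta=\dirac$. The plots in \cite[\S4]{Kaiser1} indicate that convergence fails on parts of the axis in this setup. Since $\Phi_\varepsilon(\pi/c)<0$, we indeed have $\rho>1$, so that $\norm{\Delta_m}_\infty$ grows geometrically. On the other hand,
\begin{align*}
\Delta_m(\xi)=\frac i{2\pi}\int e^{-it\xi-t^2/2}(1-\Phi_\varepsilon(t))^{m+1}\frac{dt}t.
\end{align*}
The integrand is entire and decays rapidly in horizontal strips. We move the path to $t=u+ic/\sigma^2$, $u\in\R$, where $\Phi_\varepsilon(t)=\exp(-c^2/(2\sigma^2)-\sigma^2u^2/2)\in(0,1)$. Dominated convergence then shows that $\Delta_m\to0$ uniformly on bounded sets. The region in which the error is large thus moves off to infinity.
\end{example}

\section{Inversion of the convolution operator}\label{SecInv}

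For the recovery of $F_X$, one does not need an inverse of $\mu_\varepsilon$ in $\M$. A bounded function that plays the role of its d.f.\ is enough. Such a function exists under Wiener's condition alone.

\begin{theorem}[Wiener's lemma for d.fs.]\label{ThmInverse}
Let $\mu\in\M$ satisfy $\tv{\mu}\leq1$ and $|\Phi_\mu|\geq\alpha>0$ on $\R$. Then there is a generalized d.f.\ $G_\mu$ with transform $1/\Phi_\mu$. It fulfills $\BigS_\mu\{G_\mu\}=\mathbf 1_{[0,\infty)}$ everywhere, and
\begin{align*}
\norm{G_\mu}_\infty\leq\norm{G_\mu}_{(2)}\leq C\alpha^{-3}\log(2/\alpha).
\end{align*}
If $\mu$ is real, so is $G_\mu$.
\end{theorem}

\begin{proof}
The function $\varphi(z):=(1-\chi(2z))/z$ belongs to $\mathcal C^3$ and equals $1/z$ for $|z|\geq1$. With $\nu:=\alpha^{-1}\mu$, we thus have $1/\Phi_\mu=\alpha^{-1}\varphi\circ\Phi_\nu$. Theorem \ref{ThmComp} yields $G_\mu$, with $\norm{G_\mu}_{(2)}\leq C\alpha^{-1}\omega(\alpha^{-1})$, which gives the bound, since $\alpha\leq1$. The generalized d.f.\ $\BigS_\mu\{G_\mu\}$ has the transform one, so it equals $F_{\dirac}$. If $\mu$ is real, then $\overline{G_\mu}$ has the transform $1/\overline{\Phi_\mu(-t)}=1/\Phi_\mu(t)$, and hence coincides with $G_\mu$.
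\end{proof}

The same condition characterizes the errors for which the Neumann sum can be made to converge geometrically.

\begin{theorem}[geometric deconvolution]\label{ThmGeom}
The following statements are equivalent.
\begin{enumerate}
\item $\alpha:=\inf_t|\Phi_\varepsilon(t)|>0$.
\item There are $\eta\in\M$, $B>0$ and $0<r<1$, such that $\norm{\Delta_m}_\infty\leq Br^m$ for all $m$ and all targets.
\item There are $\eta\in\M$ and one target, with $\Phi_X\neq0$ on a dense set, such that $\norm{\Delta_m}_\infty$ decays geometrically.
\end{enumerate}
In this case, one may take $\eta=\check\mu_\varepsilon$, and then $G_{\mu_\varepsilon}=\sum_{\ell=0}^\infty F_{\eta*\pi_\eta^{*\ell}}$, with convergence in quadratic variation.
\end{theorem}

The choice $\eta=\check\mu_\varepsilon$ is the symmetrization proposed in \cite{Kaiser1,Kaiser2}.

\begin{proof}[Proof of Theorem \ref{ThmGeom}]
Under the first statement, $\eta=\check\mu_\varepsilon$ gives $\tv{\pi_\eta}\leq2$ and $0\leq\Phi_{\pi_\eta}\leq1-\alpha^2$. So (\ref{Upper}) applies to every target with $1-\alpha^2/2$ in place of $r$, and the second statement follows. With $X=0$, the same bound and (\ref{Young}) show that the series converges in quadratic variation. The transforms of its partial sums tend to $1/\Phi_\varepsilon$ uniformly, so its sum is $G_{\mu_\varepsilon}$. The second statement clearly implies the third. Under the third, Theorem \ref{ThmRate} gives $\rho<1$. By continuity, $|1-\Phi_\eta\Phi_\varepsilon|\leq\rho$ on $\R$, and thus $|\Phi_\varepsilon|\geq(1-\rho)/\tv{\eta}$.
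\end{proof}

For estimation, the quadratic variation is useful because it controls the entropy of the translates of $G_{\mu_\varepsilon}$. We rely on the following maximal inequality \cite[Theorem 2.14.1]{vdVW}. Let $\mathcal G$ be a countable class of real measurable functions bounded by $B$ in modulus. Suppose that, for every $0<u\leq1$ and every finitely supported probability measure $P$, it can be covered by $\mathcal N(u)$ balls of radius $uB$ in $L^2(P)$. Then, for independent copies $Y_1,\dots,Y_n$ of $Y$,
\begin{align}\label{Maximal}
\E\sup_{g\in\mathcal G}\Big|\frac1n\sum_{j=1}^ng(Y_j)-\E g(Y)\Big|\leq\frac{CB}{\sqrt n}\int_0^1\sqrt{1+\log\mathcal N(u)}\,du.
\end{align}

\begin{corollary}[unbiased estimation]\label{CorEst}
Suppose that $|\Phi_\varepsilon|\geq\alpha>0$, and put $\mathfrak F_n(\xi):=n^{-1}\sum_{j=1}^nG_{\mu_\varepsilon}(\xi-Y_j)$. For every target, $\E\mathfrak F_n(\xi)=F_X(\xi)$ at all $\xi\in\R$, and
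\begin{align*}
\E\norm{\mathfrak F_n-F_X}_\infty\leq\frac{C\log(2/\alpha)}{\alpha^3\sqrt n}\hspace{1cm}(n\in\N).
\end{align*}
\end{corollary}

\begin{proof}
Write $G:=G_{\mu_\varepsilon}$ and $B:=\norm{G}_{(2)}$. By Theorem \ref{ThmInverse}, $\E\mathfrak F_n=\BigS_{\mu_X}\{\BigS_{\mu_\varepsilon}\{G\}\}=F_X$. Let $U(\xi)$ be the square of the quadratic variation of $G$ on $(-\infty,\xi]$. Then $0\leq U\leq B^2$, and $|G(\xi')-G(\xi)|^2\leq U(\xi')-U(\xi)$ for $\xi<\xi'$. For any probability measure $P$, it follows that
\begin{align*}
\int|G(\xi'-y)-G(\xi-y)|^2P(dy)\leq|\BigS_P\{U\}(\xi')-\BigS_P\{U\}(\xi)|.
\end{align*}
We divide the range $[0,B^2]$ of $\BigS_P\{U\}$ into intervals of length $u^2B^2$, and see that the class $\{G(\xi-\cdot):\xi\in\mathbb Q\}$ admits $\mathcal N(u)\leq1+u^{-2}$. By right-continuity, rational $\xi$ suffice in the supremum. The claim follows from (\ref{Maximal}) and Theorem \ref{ThmInverse}.
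\end{proof}

Our last example is a standard instance of the Wiener--Pitt phenomenon. It shows that these results reach errors that no argument in total variation can cover.

\begin{example}[a non-invertible error law]
Let $n_1,n_2,\dots\in\N$, with $n_{k+1}/n_k\in4\N$ and $n_{k+1}/n_k\to\infty$. Let $\tau$ be the law of $\sum_kD_k/n_k$, where the $D_k$ are independent and take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Then $\Phi_\tau(t)=\prod_k\cos^2(t/(2n_k))\geq0$. The power $\tau^{*\ell}$ is the law of $W:=\sum_kD_k^{(\ell)}/n_k$, where each $D_k^{(\ell)}$ is a sum of $\ell$ independent copies of $D_k$. Since $\cos(\pi n_kW/2)-\cos(\pi D_k^{(\ell)}/2)\to0$, the strong law of large numbers gives
\begin{align*}
\lim_{K\to\infty}\frac1K\sum_{k=1}^K\cos(\pi n_kW/2)=2^{-\ell}\quad\text{almost surely}.
\end{align*}
The measures $\tau^{*\ell}$, $\ell\in\N_0$, are therefore mutually singular.

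Now let $\mu_\varepsilon:=\frac12(\dirac+\tau)$. The measure $\sum_{\ell=0}^L(-\tau)^{*\ell}$ has norm $L+1$, while its convolution with $\mu_\varepsilon$ has norm one. So $\mu_\varepsilon$ is not invertible in $\M$. As $\dirac-\pi_\eta^{*m}$ is a multiple of $\mu_\varepsilon$, we conclude that $\tv{\pi_\eta^{*m}}\geq1$ for all $\eta\in\M$ and all $m\in\N$. Nevertheless, $\frac12\leq\Phi_\varepsilon\leq1$. Corollary \ref{CorEst} thus applies, and for $\eta=\dirac$ the bound (\ref{Upper}) reads
\begin{align*}
\norm{\mathfrak F\{\dirac\}(\cdot,m)-F_X}_\infty\leq C(m+1)^2\log(m+2)\,2^{-m}.
\end{align*}
The constant depends neither on the target nor on $(n_k)$, although a fast growth of $(n_k)$ makes the modulus of continuity of $F_\tau$ arbitrarily poor.
\end{example}

\section{Conclusion and future work}

We have shown that the c.fs.\ determine the geometric rate of the deconvolution function in the supremum norm, and that they do so through formula (\ref{Rho}) in $p$-variation, for all setups, precisely when $p\geq2$. Two matters remain open. First, the best polynomial factor in (\ref{Upper}) lies between $m$ and $m^2\log m$, and we have not determined it. Correspondingly, we do not know the least smoothness in Theorem \ref{ThmComp} and Corollary \ref{CorFourier}, nor the best power of $\alpha$ in Theorem \ref{ThmInverse}. Second, our results do not decide whether $\Delta_m$ tends to zero when $\rho=1$. This case includes centered normal errors with a normal target and $\eta=\dirac$, and it requires finer information on the target, such as that used in \cite{Kaiser2}.

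\appendix

\section{Dyadic scales of signed sums}

The following is a variant of Goemans' lemma \cite{Radzik}. We prove it by the counting argument that is customary for dissociated sets; compare \cite{LevYuster}.

\begin{lemma}\label{LemScales}
Let $\Gamma:=\Gamma(x_1,\dots,x_N)$, and let $\mathcal J$ be the set of $j\in\Z$ for which $\Gamma-\Gamma$ meets $[2^{j-1},2^{j+1}]$. Then $\mathcal J=\emptyset$ if $N=0$, and $|\mathcal J|\leq18N\log(8N)$ if $N\geq1$.
\end{lemma}

\begin{proof}
The case $N=0$ is clear. Let $N\geq1$, and suppose that $L$ elements of $\mathcal J$ are congruent modulo three. They give positive numbers $y_1,\dots,y_L\in\Gamma-\Gamma$ with $y_{l+1}\geq2y_l$. Each $y_l$ exceeds the sum of its predecessors, so the $2^L$ subset sums are distinct. All of them have the form $\sum_jq_jx_j$, with integers $|q_j|\leq2L$. Hence $2^L\leq(4L+1)^N$. From $\log x\leq x-1$, applied to $x=(4L+1)/(8N)$, we get
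\begin{align*}
L\log2\leq N\log(4L+1)\leq N\log(8N)+L/2.
\end{align*}
Thus $L\leq6N\log(8N)$, and there are three residue classes.
\end{proof}

\section{Local inversion of complex measures}

The next lemma is a form of Wiener's classical localization principle; compare \cite[\S2.6]{RudinBook}.

\begin{lemma}\label{LemLocal}
Let $\nu\in\M$, $t_0\in\R$ and $0<r<|\Phi_\nu(t_0)|$. Then there are $\gamma,\sigma\in\M$ with $\Phi_\gamma(t_0)=1$, $\tv{\sigma}\leq r^{-1}$ and $\gamma*\sigma*\nu=\gamma$.
\end{lemma}

\begin{proof}
Let $g$ be a Schwartz function whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For $T>0$, the measure $\gamma_T(dx):=e^{-it_0x}T^{-1}g(x/T)dx$ has a transform that equals one for $|t-t_0|\leq1/T$ and zero for $|t-t_0|\geq2/T$. Put $z_0:=\Phi_\nu(t_0)$ and $\beta_T:=\gamma_T*(\nu-z_0\dirac)$. The density of $\beta_T$ is
\begin{align*}
x\mapsto\frac{e^{-it_0x}}T\int\Big(g\Big(\frac{x-y}T\Big)-g\Big(\frac xT\Big)\Big)e^{it_0y}\nu(dy).
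\end{align*}
Hence $\tv{\beta_T}\leq\int\norm{g(\cdot-y/T)-g}_1|\nu|(dy)\to0$, as $T\to\infty$. Fix $T$ with $\tv{\beta_T}\leq|z_0|-r$. By the geometric series, $z_0\dirac+\beta_T$ has an inverse $\sigma\in\M$ with $\tv{\sigma}\leq r^{-1}$. For $|t-t_0|\leq1/T$, we have $z_0+\Phi_{\beta_T}(t)=\Phi_\nu(t)$, and so $\Phi_\sigma(t)\Phi_\nu(t)=1$. The measure $\gamma:=\gamma_{2T}$ therefore has the required properties.
\end{proof}

\end{document}
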